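# Sampling the Far Field of Rank-Structured Matrices with 2d+2 Test Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is presented for computing the shared basis matrices of a strongly admissible rank-structured matrix $A$ from matrix-vector products. For points in $d$ dimensions, the graph coloring method of Levitt and Martinsson uses up to $5^d$ test matrices per level for this task, and the tagging method of Pearce, Yesypenko, Levitt, and Martinsson uses $3^d+1$. The new algorithm uses $2d+2$. This number is optimal: when the boxes are large, no algorithm, even an adaptive one that also applies $A^*$, can find rank-$k$ bases with fewer than $(2d+2)k$ products. The bound already holds for points on a straight line. Graph coloring cannot approach this count, since the relevant constraint incompatibility graph has chromatic number exactly $(d+4)4^{d-1}$. Error bounds are given for inputs that are only approximately structured. Finally, the number of test matrices that a linear scheme needs in order to weight all admissible blocks equally, up to a factor $\kappa\ge2$, is shown to be $\exp\Theta(\sqrt d/\kappa+\log(d+1))$.

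## 1. Introduction

We study the first step in the black-box compression of a rank-structured matrix with shared bases. The rows and columns of an $N\times N$ matrix $A$ are indexed by points in $[0,1]^d$, and the points are grouped into boxes. A box interacts arbitrarily with its neighbors, while its interaction with the remaining boxes, its *far field*, has low rank. The uniform $\mathcal H^1$, $\mathcal H^2$, and uniform block low-rank formats all store one basis for each such low-rank block row [5, 8, 14].

The problem is the following. We may choose test matrices $\Omega_1,\dots,\Omega_q\in\mathbb R^{N\times r}$, with $r$ close to the rank $k$, and evaluate
$$Y_j=A\Omega_j,\qquad j=1,\dots,q .$$
From these products we must find the bases of all boxes on one level. How small can $q$ be?

Levitt and Martinsson [8] ask that, for each box, one test matrix vanish on its neighbors and be random on its interaction list. This leads to a graph coloring problem and to the bound $q\le5^d$. Pearce et al. [14] instead cancel the $3^d$ neighbors by a linear combination of $q=3^d+1$ test matrices, which is the smallest count we know of. It is natural to expect that each neighbor costs one test matrix. We show that it does not.

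1. The chromatic number in [8] is exactly $(d+4)4^{d-1}$ on a fully populated level. So $5^d$ is not sharp for $d\ge2$, but every coloring is exponentially large (Theorem 4.2).
2. For every tree, $2d+2$ test matrices with $k$ columns each determine all bases exactly (Theorem 5.2). With oversampling they give near-optimal bases for any matrix (Theorem 5.3).
3. No algorithm can use fewer than $(2d+2)k$ products (Theorem 5.5).
4. The new samples weight the far-field boxes unequally, by a factor of at most $\sqrt d$ in root mean square. We determine the cost of reducing this factor to any $\kappa\ge 2$, up to constants in the exponent (Theorem 6.2).

| Number of test matrices | $d=1$ | $2$ | $3$ | $4$ | $10$ |
|---|---|---|---|---|---|
| Periodic pattern [8], $5^d$ | 5 | 25 | 125 | 625 | 9,765,625 |
| Best coloring, $(d+4)4^{d-1}$ | 5 | 24 | 112 | 512 | 3,670,016 |
| Tagging [14], $3^d+1$ | 4 | 10 | 28 | 82 | 59,050 |
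| Additive tags (optimal), $2d+2$ | 4 | 6 | 8 | 10 | 22 |

Our results concern the computation of the bases. A complete compression must also find the coupling matrices and the near-field blocks, and we do not change the cost of those steps. The paper is theoretical and reports no numerical experiments.

**Remark 1.1 (Related work).** Level-by-level sampling originates in the peeling algorithm of Lin, Lu, and Ying [10]. Block nullification [9, 21], including the recent quasi-optimal $\mathcal H^2$ algorithm of Yesypenko [20], removes the near field using a dense Gaussian test matrix. That matrix needs more columns than there are indices in the near field of a box.

The use of tags and null vectors is due to [14]. What is new here is a choice of tags for which the neighbors of every box are linearly dependent, together with the matching lower bound. That linear combinations can beat colorings is known for sparse matrices [3, 11] and underlies Haemers' rank bound [6]. Our tags are related to the rank-$d$ matrix $[x^*y]_{x,y\in\{0,1\}^d}$, whose zero pattern is set disjointness; see de Wolf [19].

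The graph in Section 4 comes from a power of a directed graph, of the kind studied by Simonyi and Tóth [18]. Our error analysis uses only low moments and a lower bound on singular values, in the spirit of [4]. Conditioning a Gaussian matrix on adaptive queries is a standard device [17]. Section 6 relies on the lower bound for disjointness [15, 16], on Chebyshev polynomials as in [12], and on entrywise polynomials as in [2]. Its upper bound parallels the $O(\sqrt d)$ quantum protocol of [1], but is proved directly.

Section 2 collects the results that we cite, and Section 3 defines the sampling problem. Section 4 solves the coloring problem. Section 5 presents the algorithm and proves its optimality. Section 6 treats equal weighting.

## 2. Preliminaries

### 2.1. Notation

All matrices are real. We write $A^*$ for the transpose, $A(I,J)$ for a submatrix, and $\|\cdot\|$ and $\|\cdot\|_{\rm Fro}$ for the operator and Frobenius norms. The symbol $\circ$ denotes the entrywise product. A *Gaussian* matrix has independent standard normal entries.

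### 2.2. Randomized compression

The randomized range finder [7] approximates the range of $F$ by that of $FX$ for a random $X$. Suppose that $F$ has rank at most $k$ and that $X$ has $k$ independent columns, each with a density. Then the two ranges agree almost surely, because each new column of $FX$ avoids any given proper subspace of $\operatorname{range}(F)$.

For approximate ranks we use the following special case of a theorem of Oliveira.

**Theorem 2.1** ([13, Theorem 3.1]). *There is an absolute constant $C_0\ge1$ with the following property. Let $h_1,\dots,h_r\in\mathbb R^n$ be i.i.d., with $\mathbb E\,h_1h_1^*=I$ and $\mathbb E(v^*h_1)^4\le9\|v\|^4$ for all $v$. If $0<\delta<1$ and $r\ge C_0(n+\log(2/\delta))$, then $\sum_sh_sh_s^*\succeq\frac r2I$ with probability at least $1-\delta$.*

### 2.3. The approximate rank of set intersection

For $x,y\in\{0,1\}^d$, let $M_d(x,y)$ be $1$ if $x^*y>0$ and $0$ otherwise.

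**Theorem 2.2** (Razborov [15], Sherstov [16]). *There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$, every real matrix within $1/9$ of $M_d$ in each entry has rank at least $2^{c_0\sqrt d}$.*

This form follows from [16, Theorem 1.4], applied to the OR function on $\lfloor d/4\rfloor$ variables. Its pattern matrix is a submatrix of the $\pm1$ version of $M_d$, and its approximate degree is $\Theta(\sqrt d)$ [12].

## 3. Rank-structured matrices

We use the setting of [8]. Level $l$ of the tree divides $[0,1]^d$ into congruent boxes, which we label by the vectors in $\{0,\dots,2^l-1\}^d$. Let $\mathcal B$ be the set of boxes that contain points, and let $I_\alpha$ index the points in box $\alpha$. The level is *fully populated* if no box is empty.

The neighbor list, far field, and interaction list of $\alpha$ are
$$
\begin{aligned}
\mathcal L^{\rm nei}_\alpha&=\{\beta\in\mathcal B:\|\beta-\alpha\|_\infty\le1\},\qquad
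\mathcal L^{\rm far}_\alpha=\mathcal B\setminus\mathcal L^{\rm nei}_\alpha,\\
\mathcal L^{\rm int}_\alpha&=\{\beta\in\mathcal L^{\rm far}_\alpha:\|\lfloor\beta/2\rfloor-\lfloor\alpha/2\rfloor\|_\infty\le1\}.
\end{aligned}
$$
A box at distance exactly $2$ from $\alpha$ belongs to $\mathcal L^{\rm int}_\alpha$. Every box in $\mathcal L^{\rm int}_\alpha$ is at distance at most $3$.

The far-field block row of $\alpha$ is
$$F_\alpha=A\Big(I_\alpha,\ \bigcup_{\beta\in\mathcal L^{\rm far}_\alpha}I_\beta\Big).$$
The *basis problem* is to find $\operatorname{range}(F_\alpha)$ for every $\alpha\in\mathcal B$, given that each $F_\alpha$ has rank at most $k$. Nothing is assumed about the blocks between neighbors. These ranges are spanned by the *column bases*. The same problem for $A^*$ gives the *row bases*.

For $\mathcal H^2$ and uniform block low-rank matrices, this problem is posed for $A$ itself. For a uniform $\mathcal H^1$ matrix it is posed after the coarser levels have been subtracted. Then $F_\alpha$ vanishes outside $\mathcal L^{\rm int}_\alpha$, and we call the matrix *peeled*.

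For a peeled matrix, the sampling constraints of [8] for box $\alpha$ are
$$\Omega(I_\beta,:)=G_\beta\quad(\beta\in\mathcal L^{\rm int}_\alpha),\qquad \Omega(I_\gamma,:)=0\quad(\gamma\in\mathcal L^{\rm nei}_\alpha),\tag{3.1}$$
where the $G_\beta$ are Gaussian. Two boxes are *incompatible* if the interaction list of one meets the neighbor list of the other. This relation defines the constraint incompatibility graph. Its chromatic number $\chi_{\rm unif}$ is the least number of test matrices that meet all the constraints (3.1).

## 4. Sampling with graph coloring

We first describe the graph on the infinite grid $\mathbb Z^d$. Put $\varepsilon(\alpha)=((-1)^{\alpha_1},\dots,(-1)^{\alpha_d})$.

**Lemma 4.1.** *Let $\alpha\ne\alpha'$ be boxes of $\mathbb Z^d$, and let $\eta=\varepsilon(\alpha)\circ(\alpha'-\alpha)$. The two boxes are compatible if and only if $\|\eta\|_\infty\ge5$, or $\eta$ has both an entry $4$ and an entry $-4$.*

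*Proof.* The set $\mathcal L^{\rm nei}_\alpha\cup\mathcal L^{\rm int}_\alpha$ consists of the $\gamma$ with $\varepsilon(\alpha)\circ(\gamma-\alpha)\in[-2,3]^d$. So if $\mathcal L^{\rm int}_\alpha$ meets $\mathcal L^{\rm nei}_{\alpha'}$, then $\eta\in[-3,4]^d$.

Conversely, let $\eta\in[-3,4]^d$. Define $\gamma$ by letting the $i$th entry of $\varepsilon(\alpha)\circ(\gamma-\alpha)$ be $-2$, $0$, or $\min(\eta_i+1,3)$, according as $\eta_i$ is negative, zero, or positive. Then $\gamma\in\mathcal L^{\rm nei}_{\alpha'}$, and $\gamma\in\mathcal L^{\rm int}_\alpha$ because $\eta\ne0$.

Exchanging the two boxes preserves each $|\eta_i|$ and negates every entry $\pm4$. Hence $\mathcal L^{\rm int}_{\alpha'}$ meets $\mathcal L^{\rm nei}_\alpha$ if and only if $\eta\in[-4,3]^d$. The boxes are compatible exactly when $\eta$ lies in neither cube. ∎

**Theorem 4.2.** *On every level of every tree, $\chi_{\rm unif}\le(d+4)4^{d-1}$. Equality holds on a fully populated level $l\ge3$.*

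*Proof.* Omitting boxes only removes constraints, so for the upper bound we color $\mathbb Z^d$. Let $\mathbf 1$ be the all-ones vector. The lattice
$$\Lambda=\{4y+(\mathbf 1^*y)\mathbf 1:\ y\in\mathbb Z^d\}$$
has index $\det(4I+\mathbf 1\mathbf 1^*)=(d+4)4^{d-1}$. Put $s(\alpha)=(-1)^{\alpha_1}\varepsilon(\alpha)$, and give $\alpha$ the color $s(\alpha)\circ\alpha+\Lambda$.

Suppose that $\alpha\ne\alpha'$ have the same color. The entries of any vector in $\Lambda$ have equal parity, so the same is true of $\alpha'-\alpha$. Thus $s(\alpha)=s(\alpha')$. It follows that $\eta=\pm s(\alpha)\circ(\alpha'-\alpha)$ is a nonzero element $4y+(\mathbf 1^*y)\mathbf 1$ of $\Lambda$.

If $\mathbf 1^*y\neq0$, some $y_i$ has the same sign as $\mathbf 1^*y$, and $|\eta_i|\ge5$. If $\mathbf 1^*y=0$, then $\eta=4y$ has one entry at least $4$ and another at most $-4$. In both cases Lemma 4.1 shows that the boxes are compatible.

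For the lower bound, let $K$ consist of the $\alpha\in\{2,\dots,6\}^d$ in which no entry $6$ precedes an entry $2$. There are $4^d$ such vectors without a $6$. For each position of the first $6$ there are $4^{d-1}$ more. So $|K|=(d+4)4^{d-1}$.

For two members of $K$ we have $\|\eta\|_\infty\le4$. If $\eta_i=4$ and $\eta_j=-4$, then $(\alpha_i,\alpha_j)=(2,6)$ and $(\alpha'_i,\alpha'_j)=(6,2)$, and one of these is forbidden. Hence $K$ is a clique. All neighbors of its members lie in $\{1,\dots,7\}^d$, so it is also a clique on level $l\ge3$. ∎

## 5. Sampling with additive tags

### 5.1. An example in two dimensions

In tagging [14], each box $\beta$ receives a vector $t(\beta)\in\mathbb R^q$, and $\Omega_j(I_\beta,:)=t_j(\beta)G_\beta$. If $z$ is orthogonal to the tags of the neighbors of $\alpha$, then $\sum_jz_j\Omega_j$ vanishes on those neighbors. In the plane, nine generic tags force $q=10$.

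Instead, draw a random vector $a_i$ for each row of the grid and a random vector $b_j$ for each column, and give box $(i,j)$ the tag $a_i+b_j$. The nine tags around $(i,j)$ lie in the span of the five vectors
$$a_i+b_j,\qquad a_{i\pm1}-a_i,\qquad b_{j\pm1}-b_j .$$
So $q=6$ leaves room for a null vector $z$. The tag of a far-field box involves a row or a column that $z$ does not depend on, so it is almost surely not cancelled.

### 5.2. The general construction

Let $e_{i,c}$, for $1\le i\le d$ and $0\le c<2^l$, be the standard basis of $\mathbb R^{d2^l}$. Define
$$e(\beta)=\sum_{i=1}^de_{i,\beta_i},\qquad E_\alpha=\operatorname{span}\{e(\alpha),\ e_{i,\alpha_i\pm1}-e_{i,\alpha_i}:1\le i\le d\},$$
omitting indices outside the grid. Then $\dim E_\alpha\le2d+1$.

> **Algorithm 5.1 (Shared bases with additive tags).** Set $q=2d+2$.
>
> 1. Draw independent Gaussian matrices $G\in\mathbb R^{N\times r}$ and $\Gamma_1,\dots,\Gamma_r\in\mathbb R^{q\times d2^l}$.
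> 2. For $j\le q$, $s\le r$, and $\beta\in\mathcal B$, set $\Omega_j(I_\beta,s)=(\Gamma_se(\beta))_j\,G(I_\beta,s)$.
> 3. Multiply $Y_j=A\Omega_j$ for $j=1,\dots,q$.
> 4. For each $\alpha$ and $s$, compute a unit vector $z_{\alpha,s}$ orthogonal to $\Gamma_sE_\alpha$, using only the restriction of $\Gamma_s$ to $E_\alpha$.
> 5. For each $\alpha$, form the sample $S_\alpha$ with columns $S_\alpha(:,s)=\sum_jz_{\alpha,s}(j)\,Y_j(I_\alpha,s)$. Return an orthonormal basis of its range.

Column $s$ of $S_\alpha$ equals $\sum_\beta w_\beta\,A(I_\alpha,I_\beta)\,G(I_\beta,s)$, where the *weights* are $w_\beta=z_{\alpha,s}^*\Gamma_se(\beta)$.

**Lemma 5.1.** *Fix $\alpha$ and $s$. The weights are jointly centered Gaussian. They vanish on $\mathcal L^{\rm nei}_\alpha$. For $\beta\in\mathcal L^{\rm far}_\alpha$, the variance $\sigma_\beta^2$ of $w_\beta$ lies in $[1,d]$.*

*Proof.* Let $P$ be the orthogonal projector onto $E_\alpha$. The matrices $\Gamma_sP$ and $\Gamma_s(I-P)$ are independent. The unit vector $z=z_{\alpha,s}$ depends only on the first, and $z^*\Gamma_sP=0$. Hence $\Gamma_s^*z$ is centered Gaussian with covariance $I-P$, and $\sigma_\beta=\operatorname{dist}(e(\beta),E_\alpha)$.

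For a neighbor $\gamma$,
$$e(\gamma)=e(\alpha)+\sum_i(e_{i,\gamma_i}-e_{i,\alpha_i})\in E_\alpha .$$
For a far-field box $\beta$, choose $i$ with $|\beta_i-\alpha_i|\ge2$. The unit vector $e_{i,\beta_i}$ is orthogonal to $E_\alpha$ and has inner product $1$ with $e(\beta)$. Therefore $1\le\sigma_\beta^2\le\|e(\beta)\|^2=d$. ∎

**Theorem 5.2.** *Suppose that every $F_\alpha$ has rank at most $k$, and take $r=k$. Algorithm 5.1 uses $(2d+2)k$ nonadaptive products with $A$. Almost surely, $\operatorname{range}(S_\alpha)=\operatorname{range}(F_\alpha)$ for all $\alpha$.*

*Proof.* By Lemma 5.1, $S_\alpha=F_\alpha X$, where $X$ consists of the far-field rows of $G$ multiplied by the weights. Almost surely none of these weights is zero. Conditionally on $\Gamma_1,\dots,\Gamma_r$, the columns of $X$ are then independent and have densities. The claim follows from Section 2.2. ∎

The same proofs apply if $E_\alpha$ is replaced by $\operatorname{span}\{e(\gamma):\gamma\in\mathcal L_\alpha^{\rm nei}\}$ and $q$ by $1+\max_\alpha\dim E_\alpha$. On a sparse tree the method therefore never needs more than $1+\max_\alpha|\mathcal L^{\rm nei}_\alpha|$ test matrices, the number used by tagging. For points on a line parallel to a coordinate axis it needs at most four.

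### 5.3. Accuracy for general matrices

Let $\tau_\alpha$ be the Frobenius error of the best rank-$k$ approximation of $F_\alpha$. Let $P_\alpha$ be the orthogonal projector onto $\operatorname{range}(S_\alpha)$. Let $P'_\alpha$ be the one onto the $k$ leading left singular vectors of $S_\alpha$.

**Theorem 5.3.** *Let $A$ be arbitrary, let $\mathcal S\subseteq\mathcal B$ be nonempty, and let $0<\delta<1/2$. If $r\ge C_0(2k+\log(2|\mathcal S|/\delta))$, then each of the following holds with probability at least $1-2\delta$:*
$$\sum_{\alpha\in\mathcal S}\|(I-P_\alpha)F_\alpha\|_{\rm Fro}^2\le\Big(1+\frac{72\,dk}{\delta r}\Big)\sum_{\alpha\in\mathcal S}\tau_\alpha^2,\tag{5.1}$$
$$\sum_{\alpha\in\mathcal S}\|(I-P'_\alpha)F_\alpha\|_{\rm Fro}^2\le\frac{150\,d}{\delta}\sum_{\alpha\in\mathcal S}\tau_\alpha^2.\tag{5.2}$$

*Proof.* Fix $\alpha$ with $F_\alpha\ne0$ and drop the subscript. Write $S=FDH$, where $D$ is diagonal with entry $\sigma_\beta$ on $I_\beta$. Then $I\preceq D^2\preceq dI$. The columns $h_s$ of $H$ are i.i.d., with $\mathbb E\,h_sh_s^*=I$.

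Given the weights, $v^*h_s$ is Gaussian with variance $\sum_\beta(w_\beta/\sigma_\beta)^2\|v(I_\beta)\|^2$. Minkowski's inequality therefore gives
$$\mathbb E(v^*h_s)^4=3\,\mathbb E\Big(\sum_\beta\frac{w_\beta^2}{\sigma_\beta^2}\|v(I_\beta)\|^2\Big)^2\le9\|v\|^4.\tag{5.3}$$

Let $V$ hold the leading $\min(k,\operatorname{rank}F)$ right singular vectors of $F$. Put $R=F(I-VV^*)$, so that $\|R\|_{\rm Fro}=\tau$. Let $Q$ be an orthonormal basis for the range of $[DV,\ D^{-1}V]$. It has at most $2k$ columns. Put
$$\Pi=I-QQ^*,\qquad M=Q^*HH^*Q.$$
By Theorem 2.1, the event $\mathcal G=\{M\succeq\frac r2I\}$ has probability at least $1-\delta/|\mathcal S|$. On this event define
$$B=H^*QM^{-1}Q^*D^{-1}V .$$
Then $\|B\|^2\le2/r$ and $HB=D^{-1}V+\Pi HB$. Since $V^*D\Pi=0$,
$$SB=FV+\Delta,\qquad\text{where }\Delta=RD\Pi HB .$$
Since also $RV=0$,
$$\|F-SBV^*\|_{\rm Fro}^2=\|R-\Delta V^*\|_{\rm Fro}^2=\tau^2+\|\Delta\|_{\rm Fro}^2.\tag{5.4}$$

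To bound $\Delta$, note that on $\mathcal G$
$$\|\Delta\|_{\rm Fro}\le\frac2r\Big\|\sum_{s=1}^r(RD\Pi h_s)(Q^*h_s)^*\Big\|_{\rm Fro}.$$
The summands are independent, with mean $RD\Pi Q=0$. By (5.3) and the Cauchy–Schwarz inequality, each has expected squared norm at most $9\|RD\Pi\|_{\rm Fro}^2\|Q\|_{\rm Fro}^2\le18\,dk\,\tau^2$. Hence
$$\mathbb E\big[1_{\mathcal G}\|\Delta\|_{\rm Fro}^2\big]\le72\,dk\,\tau^2/r.\tag{5.5}$$
The error $\|(I-P)F\|_{\rm Fro}^2$ is at most (5.4). Summing (5.5) over $\mathcal S$, and applying Markov's inequality and a union bound for the events $\mathcal G$, proves (5.1).

For (5.2), the matrix $S-RDH$ has rank at most $k$, so $\|(I-P')S\|_{\rm Fro}\le\|RDH\|_{\rm Fro}$. On $\mathcal G$ this gives
$$\|(I-P')F\|_{\rm Fro}\le\|F-SBV^*\|_{\rm Fro}+\sqrt{2/r}\,\|RDH\|_{\rm Fro}.$$
We have $\mathbb E\|RDH\|_{\rm Fro}^2\le rd\tau^2$. Together with (5.4) and (5.5),
$$\mathbb E\big[1_{\mathcal G}\|(I-P')F\|_{\rm Fro}^2\big]\le(2+144\,dk/r+4d)\,\tau^2\le150\,d\,\tau^2 .$$
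The proof concludes as before. ∎

Thus, for a given box and a fixed failure probability, $O(dk)$ products give a rank-$k$ basis whose error is $O(\sqrt d)$ times the optimum. With $O(d^2k/\epsilon)$ products, a basis of dimension $O(dk/\epsilon)$ has error at most $1+\epsilon$ times the rank-$k$ optimum, for $0<\epsilon\le1$.

### 5.4. Asymptotic complexity

Let $T_{\rm mult}$ be the time for one product with $A$, and $T_{\rm flop}$ the time for one arithmetic operation. Each null vector costs $O(d^3)$ operations. Forming the test matrices and samples costs $O(drN)$, and orthonormalization costs $O(r^2N)$. The time for one level is
$$(2d+2)\,r\,T_{\rm mult}+O\big(d^3r|\mathcal B|+drN+r^2N\big)\,T_{\rm flop}.$$

Algorithm 5.1 can replace the first sampling stage of the uniform $\mathcal H^1$ algorithm in [8]. The bound on the number of test matrices per level, both stages included, then falls from $6^d+5^d$ to $6^d+2d+2$. In three dimensions it falls from $341$ to $224$.

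### 5.5. Optimality

The lower bound uses the *staircase* of boxes
$$\pi_t=\Big(\Big\lfloor\frac td\Big\rfloor,\Big\lfloor\frac{t+1}d\Big\rfloor,\dots,\Big\lfloor\frac{t+d-1}d\Big\rfloor\Big),\qquad1\le t\le6d+6 .$$
It fits on any level $l\ge4$. These boxes are visited in turn by the straight line $\theta\mapsto2^{-l}d^{-1}(\theta,\theta+1,\dots,\theta+d-1)$.

**Lemma 5.4.** *For $1\le i\le2d+2$, put $\alpha_i=\pi_{i+d+1}$ and $\beta_i=\pi_i$. Then $\beta_i\in\mathcal L^{\rm int}_{\alpha_i}$, and $\beta_j\in\mathcal L^{\rm nei}_{\alpha_i}$ whenever $i<j\le2d+2$.*

*Proof.* We have $\|\pi_t-\pi_u\|_\infty=\lceil|t-u|/d\rceil$. For $(\alpha_i,\beta_i)$ the indices differ by $d+1$, so the distance is $2$. For $(\alpha_i,\beta_j)$ with $j>i$, they differ by $i+d+1-j\in[-d,d]$. ∎

An *algorithm* may be randomized and adaptive, may apply both $A$ and $A^*$, and may do any measurable computation. It returns subspaces of dimension at most $k$. These are correct if they contain the required ranges.

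**Theorem 5.5.** *Suppose that every box of the staircase contains at least $m$ points. There is a random peeled matrix $A$, all of whose far-field block rows and columns have rank at most $k$, with the following property. For every algorithm that makes fewer than $m-k$ products in total, almost surely:*

1. *if it makes fewer than $(2d+2)k$ products with $A$, one of its column bases is incorrect;*
2. *if it makes fewer than $(2d+2)k$ products with $A^*$, one of its row bases is incorrect.*

*Proof.* Put $q=2d+2$. Choose $J_j\subset I_{\beta_j}$ with $|J_j|=k$, and consider the positions
$$\mathcal P_1=\bigcup_{1\le i\le j\le q}I_{\alpha_i}\times J_j .$$
These involve only the boxes $\pi_1,\dots,\pi_{3d+3}$. Let $\mathcal P_2$ be the transpose of the same construction on $\pi_{3d+4},\dots,\pi_{6d+6}$. Let $A$ have independent standard normal entries on $\mathcal P_1\cup\mathcal P_2$, and zeros elsewhere.

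By Lemma 5.4, each block row and each block column contains at most one nonzero far-field block. That block is in the interaction list and has rank at most $k$. So $A$ has the stated structure. By symmetry it suffices to prove the first claim.

Fix the internal randomness of the algorithm. Let $\mathcal K$ be the space of matrices $E$ supported on $\mathcal P_1\cup\mathcal P_2$ such that $Ex=0$ for every query $x$ to $A$, and $E^*y=0$ for every query $y$ to $A^*$.

Each product reveals the orthogonal projection of the Gaussian vector $A$ onto a subspace determined by the earlier answers. Orthogonal components of a standard Gaussian vector are independent. By induction on the queries, $A$ is, conditionally on the transcript, a known matrix plus a standard Gaussian element of $\mathcal K$.

Suppose that fewer than $qk$ queries were made to $A$. Then some nonzero vector $\xi$ supported on $J_1\cup\dots\cup J_q$ is orthogonal to all of them. Let $i$ be the least index with $\xi(J_i)\ne0$. Let $\mathcal U$ be the space of vectors supported on $I_{\alpha_i}$ and orthogonal to all queries to $A^*$. Then $\dim\mathcal U>k$. For $u\in\mathcal U$, the matrix $u\xi^*$ is supported on $\mathcal P_1$ and belongs to $\mathcal K$.

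The linear map $\Phi(E)=E(I_{\alpha_i},J_i)\,\xi(J_i)$ sends $u\xi^*$ to $\|\xi(J_i)\|^2u(I_{\alpha_i})$. So $\dim\Phi(\mathcal K)>k$. Conditionally on the transcript, $\Phi(A)$ is therefore a nondegenerate Gaussian vector on an affine space of dimension greater than $k$. With probability one it lies outside the subspace returned for $\alpha_i$. But $\Phi(A)\in\operatorname{range}(F_{\alpha_i})$. ∎

**Corollary 5.6.** *Suppose that every box of the staircase contains at least $(4d+5)k$ points. The least number of products that finds all column bases, with positive probability on every input, is exactly $(2d+2)k$. For the column and row bases together it is exactly $(4d+4)k$.*

*Proof.* Apply Theorem 5.2 to $A$ and $A^*$ for the upper bounds, and Theorem 5.5 for the lower bounds. ∎

In particular, points on a diagonal line are as hard for the basis problem as points that fill the cube. The lower bound uses the freedom of the near-field blocks. It applies to the leaf level of a hierarchical format and to flat formats, and on other levels to methods that treat the near field as unstructured.

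## 6. Sampling with nearly equal weights

The factor $d$ in (5.2) comes from the unequal variances in Lemma 5.1. A coloring has no such defect, but it is exponentially large. We now determine what lies between the two. Throughout this section, the matrix is peeled and the level $l\ge3$ is fully populated.

### 6.1. Linear sampling schemes

**Definition 6.1.** A *linear scheme* of size $q$ consists of matrices $T_\beta\in\mathbb R^{q\times a}$, for some $a$, and vectors $z_\alpha\in\mathbb R^q$. Its test matrices are
$$\Omega_j(I_\beta,:)=\sum_{u=1}^aT_\beta(j,u)\,G_u(I_\beta,:),\qquad j=1,\dots,q,$$
where the $G_u$ are independent Gaussian matrices. On $I_\beta$, the combination $\sum_jz_\alpha(j)\Omega_j$ has independent centered normal entries of variance
$$v(\alpha,\beta)=\|T_\beta^*z_\alpha\|^2 .$$
The scheme has *distortion at most $\kappa$* if $v(\alpha,\beta)=0$ for $\beta\in\mathcal L^{\rm nei}_\alpha$, and $1\le v(\alpha,\beta)\le\kappa^2$ for $\beta\in\mathcal L^{\rm int}_\alpha$. Let $q(d,\kappa)$ be the least size of such a scheme.

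A coloring is a scheme of distortion $1$. For a scheme of distortion $\kappa$, Theorem 5.3 holds with $\kappa^2$ in place of $d$, with the same proof.

The factor $\kappa^2$ in (5.2) is then a real loss. Take $k=1$ and two rank-one blocks with orthogonal ranges. Place one of norm $\rho\in(1,\kappa)$ where $v=1$, and one of norm $1$ where $v=\kappa^2$. As $r\to\infty$, the leading singular vector of the sample selects the second block. The squared error is then $\rho^2$ times the optimum.

**Theorem 6.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $l\ge3$, and $\kappa\ge2$,*
$$c\Big(\frac{\sqrt d}\kappa+\log(d+1)\Big)\le\log q(d,\kappa)\le C\Big(\frac{\sqrt d}\kappa+\log(d+1)\Big).$$
*Moreover, $2d+2\le q(d,\sqrt d)\le4d$ and $\sqrt{2^d-1}\le q(d,1)\le(d+4)4^{d-1}$.*

The size is thus $2^{\Theta(d)}$ for equal weights, $2^{\Theta(\sqrt d)}$ for any fixed $\kappa\ge2$, and $\Theta(d)$ for $\kappa=\sqrt d$. Both halves of the proof use the same polynomial.

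**Lemma 6.3.** *Let $X\ge2$ and $s=\lceil2\sqrt X\rceil$. There is a polynomial $\varphi(x)=\sum_{j=1}^sc_jx^j$ such that $|\varphi-1|\le1/9$ on $[1,X]$ and $\sum_j|c_j|X^j\le15^s$.*

*Proof.* Let $\mathcal T_s$ be the Chebyshev polynomial, and put
$$y(x)=\frac{X+1-2x}{X-1},\qquad\varphi(x)=1-\frac{\mathcal T_s(y(x))}{\mathcal T_s(y(0))}.$$
Then $\varphi(0)=0$, and $|\mathcal T_s(y(x))|\le1$ on $[1,X]$. Since $\mathcal T_s$ is convex on $[1,\infty)$ and $\mathcal T_s'(1)=s^2$,
$$\mathcal T_s(y(0))\ge1+\frac{2s^2}{X-1}\ge9 .$$
The norm $\sum_ja_jx^j\mapsto\sum_j|a_j|X^j$ is submultiplicative, and $y$ has norm $(3X+1)/(X-1)\le7$. By induction with $\mathcal T_{j+1}(y)=2y\mathcal T_j(y)-\mathcal T_{j-1}(y)$, the polynomial $\mathcal T_j(y)$ has norm at most $15^j$. ∎

### 6.2. The lower bounds

Consider a scheme of size $q$ and distortion at most $\kappa$. The boxes in Lemma 5.4 fit on level $3$. For each $j$, choose a vector $f_j$ with $z_{\alpha_j}^*T_{\beta_j}f_j\ne0$. The matrix $[z_{\alpha_i}^*T_{\beta_j}f_j]_{i,j}$ has order $2d+2$ and rank at most $q$. It is triangular with nonzero diagonal. Hence $q\ge2d+2$.

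Next, for $x,y\in\{0,1\}^d$, take $\alpha=\mathbf 1-x$ and $\beta=\mathbf 1+y$, so that $\beta-\alpha=x+y$. These boxes are neighbors if $x^*y=0$, and are at distance exactly $2$ otherwise. The matrix $\mathsf V(x,y)=v(\alpha,\beta)$ therefore vanishes where $M_d=0$, and lies in $[1,\kappa^2]$ where $M_d=1$. Its rank is at most $q^2$, because
$$v(\alpha,\beta)=\operatorname{tr}\big(z_\alpha z_\alpha^*\,T_\beta T_\beta^*\big).$$

If $\kappa=1$, then $\mathsf V=M_d$. The all-ones matrix minus $M_d$ is a Kronecker power of $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, and so is invertible. Thus $q^2\ge2^d-1$.

If $\kappa\ge2$, apply the polynomial of Lemma 6.3, with $X=\kappa^2$, to each entry of $\mathsf V$. The result is within $1/9$ of $M_d$. Rank is submultiplicative under entrywise products, so its rank is at most $\sum_{j=1}^sq^{2j}\le q^{2s+1}$. Since $2s+1\le6\kappa$, Theorem 2.2 gives
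$$\log_2q\ge\frac{c_0\sqrt d}{6\kappa}\qquad(d\ge d_0).$$
Together with $q\ge2d+2$, which also covers $d<d_0$, this proves the lower bounds in Theorem 6.2.

### 6.3. The upper bounds

Suppose that $p_1,\dots,p_a$ are matrices indexed by pairs of boxes. Factor each as $p_u(\alpha,\beta)=z_{\alpha,u}^*t_{\beta,u}$, with inner dimension $\operatorname{rank}p_u$. Stack the vectors $z_{\alpha,u}$ to form $z_\alpha$, and let $T_\beta$ be block diagonal with blocks $t_{\beta,u}$. This gives a scheme with
$$q=\sum_u\operatorname{rank}p_u,\qquad v=\sum_up_u^2.\tag{6.1}$$

Let $f_i(\alpha,\beta)$ be $1$ if $\beta_i-\alpha_i\equiv2\pmod5$, be $-1$ if $\beta_i-\alpha_i\equiv3\pmod 5$, and be $0$ otherwise. Put $u_i=f_i^2$. On $\mathcal L^{\rm nei}_\alpha\cup\mathcal L^{\rm int}_\alpha$, the function $u_i$ is the indicator of $|\beta_i-\alpha_i|\ge2$.

The matrix $f_i$ is obtained by repeating the rows and columns of a $5\times5$ circulant with zero row sums. Its rank is therefore at most $4$. Taking $p_i=f_i$ in (6.1) proves $q(d,\sqrt d)\le4d$. The bound on $q(d,1)$ is Theorem 4.2.

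**Lemma 6.4.** *For every set $J$ of $b\ge1$ coordinates there is a matrix $p_J$ of rank at most $2^{C_1\sqrt b}$, with $C_1$ absolute, that has the following property. It vanishes where $\nu=\sum_{i\in J}u_i$ is zero, and lies in $[1,2]$ elsewhere.*

*Proof.* For $b=1$, take $p_J=u_i$, which has rank at most $5$. For $b\ge2$, take $\varphi$ from Lemma 6.3 with $X=b$, and put $\psi=\sum_{j=1}^sc_j\nu^{j-1}$, so that $\nu\psi=\varphi(\nu)$.

Expanding the powers of $\nu$ writes $\psi$ as a combination of monomials in the $u_i$ of degree less than $s$. The absolute values of the coefficients sum to $W=\sum_j|c_j|b^{j-1}\le15^s$.

Draw $L=\lceil162\,b^2(b+1)W^2\rceil$ of these monomials independently, with probabilities proportional to the absolute values of their coefficients. Let $\tilde\psi$ be $W/L$ times their sum, each taken with the sign of its coefficient. For each $u\in\{0,1\}^J$, the value $\tilde\psi(u)$ is an average of $L$ independent variables in $[-W,W]$ with mean $\psi(u)$. Hoeffding's inequality gives
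$$\mathbb P\Big(|\tilde\psi(u)-\psi(u)|>\frac1{9b}\Big)\le2e^{-(b+1)} .$$
Since $2^{b+1}e^{-(b+1)}<1$, some outcome has error at most $1/(9b)$ for every $u$. Fix such an outcome. Where $\nu\ge1$ we have $|\nu\tilde\psi-1|\le2/9$, so $p_J=\frac97\nu\tilde\psi$ takes the required values.

The matrix $p_J$ is a combination of at most $bL$ monomials of degree at most $s$. Each monomial depends only on the residues modulo $5$ of at most $s$ coordinates of $\alpha$ and $\beta$, so it has rank at most $5^s$. Thus $\operatorname{rank}p_J\le bL\,5^s=2^{O(\sqrt b)}$. ∎

To finish the proof of Theorem 6.2, put $g=\min(d,\lfloor\kappa^2/4\rfloor)$. Split the coordinates into $g$ nonempty sets of size at most $\lceil d/g\rceil\le1+8d/\kappa^2$. Use their matrices $p_J$ in (6.1). Then $v=0$ on the neighbor lists, and $1\le v\le4g\le\kappa^2$ on the interaction lists. The size of the scheme is at most
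$$d\cdot2^{C_1\sqrt{1+8d/\kappa^2}},$$
which is the claimed upper bound. ∎

## 7. Conclusions

The shared bases on one level of a strongly admissible matrix can be computed from $2d+2$ test matrices, and no algorithm does better in the worst case. Graph coloring needs exactly $(d+4)4^{d-1}$ test matrices on a fully populated level. The gap reflects the requirement that all blocks of an interaction list receive equal weight. Relaxing that requirement to a constant factor lowers the count to $2^{\Theta(\sqrt d)}$, and relaxing it to $\sqrt d$ makes the count linear in $d$.

The lower bound of Section 6 concerns linear schemes. We do not know whether a nonlinear or adaptive method can find rank-$k$ bases within a constant factor of optimal using a number of products polynomial in $d$ and $k$.

## References

[1] S. Aaronson and A. Ambainis, *Quantum search of spatial regions*, Theory Comput., 1 (2005), pp. 47–79.

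[2] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

[3] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379, 2024.

[4] C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, *Faster linear algebra algorithms with structured random matrices*, arXiv:2508.21189, 2025.

[5] W. Hackbusch, *A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I*, Computing, 62 (1999), pp. 89–108.

[6] W. Haemers, *On some problems of Lovász concerning the Shannon capacity of a graph*, IEEE Trans. Inform. Theory, 25 (1979), pp. 231–232.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[8] J. Levitt and P.-G. Martinsson, *Randomized compression of rank-structured matrices accelerated with graph coloring*, arXiv:2205.03406, 2022.

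[9] J. Levitt and P.-G. Martinsson, *Linear-complexity black-box randomized compression of rank-structured matrices*, arXiv:2205.02990, 2022.

[10] L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix–vector multiplication*, J. Comput. Phys., 230 (2011), pp. 4071–4087.

[11] G. N. Newsam and J. D. Ramsdell, *Estimation of sparse Jacobian matrices*, SIAM J. Algebraic Discrete Methods, 4 (1983), pp. 404–418.

[12] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994), pp. 301–313.

[13] R. I. Oliveira, *The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties*, arXiv:1312.2903, 2013.

[14] K. J. Pearce, A. Yesypenko, J. Levitt, and P.-G. Martinsson, *Randomized block low-rank matrix compression by tagging*, arXiv:2501.05528, 2025.

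[15] A. A. Razborov, *Quantum communication complexity of symmetric predicates*, Izv. Math., 67 (2003), pp. 145–159.

[16] A. A. Sherstov, *The pattern matrix method*, SIAM J. Comput., 40 (2011), pp. 1969–2000; arXiv:0906.4291.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing, 2018.

[18] G. Simonyi and Á. Tóth, *Dilworth rate: a generalization of Witsenhausen's zero-error rate for directed graphs*, IEEE Trans. Inform. Theory, 61 (2015), pp. 715–726.

[19] R. de Wolf, *Nondeterministic quantum query and communication complexities*, SIAM J. Comput., 32 (2003), pp. 681–699.

[20] A. Yesypenko, *Quasi-optimal randomized recovery of $\mathcal H^2$ matrices*, arXiv:2610.04574, 2026.

[21] A. Yesypenko and P.-G. Martinsson, *Randomized strong recursive skeletonization: simultaneous compression and LU factorization of hierarchical matrices using matrix-vector products*, arXiv:2311.01451, 2023.
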